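# Scale-Adaptive Multiple Change Point Detection and Localization for High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural changes and heteroscedasticity often occur in the same data. In high-dimensional quantile regression, existing results locate a change of size $\kappa$ to within $O_P(\kappa^{-2})$ observations, matching an oracle that knows the coefficients and minimizes the check loss. We show that under heteroscedasticity this benchmark can be beaten by a polynomial factor. We measure the $j$-th change by a signal $H_j$, which compares the shift of the conditional quantile with the local scale of the error. The scale is an unknown function of the covariates and may approach zero. We construct a two-step estimator that recovers the number of change points and locates the $j$-th one to within $O_P(1/H_j)$ observations. For a scale shared by the segments, a matching lower bound holds for every design and every scale function. One version of the estimator needs no moment or eigenvalue condition on the design, and a second runs in polynomial time. In the heteroscedastic simulation model of Wang et al. (2025), the error falls to $O_P(\kappa^{-1})$, and segments of length of order $s\log(pn)/\kappa$ suffice.

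**Keywords:** Heavy tails, Heteroscedasticity, Minimax rate, Reweighted Lasso, Structural change

# 1 Introduction

High-dimensional data collected over time are rarely homogeneous. The regression relation may change at unknown times, and the errors may be heavy-tailed with a spread that depends on the covariates. Quantile regression tolerates the second kind of heterogeneity. It does not automatically exploit it, although observations with a small spread carry far more information about a change than the others.

We observe $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$, $i=1,\dots,n$. For a given level $\eta\in(0,1)$, suppose that
$$Y_i=X_i^\top\beta_j+\epsilon_i,\qquad \mathbb P(\epsilon_i\le0\mid X_i)=\eta,\qquad t_{j-1}<i\le t_j,\tag{1.1}$$
where $0=t_0<t_1<\dots<t_{\widetilde k+1}=n$ and each $\beta_j$ has at most $s$ nonzero entries. Write $\widetilde\tau_j=t_j/n$, $n_j=t_j-t_{j-1}$ and $\delta=\min_jn_j/n$. The goal is to estimate $\widetilde k$, the locations $\widetilde\tau_j$ and the coefficients $\beta_j$.

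For mean regression with jump size $\kappa$, Rinaldo et al. (2021) proved a localization lower bound of order $1/(n\kappa^2)$, and Xu et al. (2024) attained this rate under temporal dependence. Cho et al. (2025) and Cho and Li (2025) removed the sparsity of the individual coefficient vectors. Cho and Li (2026) treated a single change with heavy-tailed designs and errors. For quantile regression, Lee et al. (2018) obtained an oracle estimator of one change point.

The closest work is Wang et al. (2025), who studied Model (1.1). Their main result, Theorem 3.3, assumes bounded error densities and
$$\kappa^2\delta n\gtrsim s\log^{1+\xi}(n\vee p),\qquad s^2\log^3p\,\log^2n=o(\delta n),\tag{1.2}$$
with $\xi>0$. It gives a consistent estimator of $\widetilde k$, the localization rate $1/(n\kappa^2)$, and the $\ell_1$ rate $s\sqrt{\log p/(\delta n)}$ for the coefficients. None of these results improves on the dependence $\kappa^{-2}$ when part of the population has little noise.

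Our contributions are as follows.

First, we identify the signal that governs localization under heteroscedasticity. If $\sigma_j(x)$ is the local scale of the error in segment $j$, it is
$$H_j=\mathbb E\left[\frac{|X^\top(\beta_{j+1}-\beta_j)|}{|X^\top(\beta_{j+1}-\beta_j)|+\sigma_j(X)+\sigma_{j+1}(X)}\right]^2.\tag{1.3}$$
For regular designs and bounded densities, $H_j\asymp\min(\kappa^2,1)$. It can be polynomially larger when the scale approaches zero.

Second, we attain the localization rate $1/(nH_j)$ without knowing the scale. For sparse scale models, the only signal condition is $\min(n_j,n_{j+1})H_j\gtrsim s\log(pn)$. We give an exhaustive algorithm for arbitrary designs and a polynomial-time algorithm under design conditions.

Third, we prove that the rate $1/(nH_j)$ and its exponential tail are optimal for every design and every common scale function.

Lastly, in Model 3 of Wang et al. (2025, Section 4), our polynomial-time estimator has rate $1/(n\kappa)$. We prove that their oracle is no better than $1/\{n\kappa^2\log^2(1/\kappa)\}$ in that model.

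Several ingredients come from earlier work. Weighting by the inverse scale is classical in quantile regression (Newey and Powell, 1990; Koenker and Zhao, 1994), and Francq et al. (2025) studied optimally weighted tests for breaks. For Gaussian regression without change points and with $p<n$, Baby et al. (2023) showed that a vanishing scale permits faster estimation. Our reweighting follows their idea of alternating between coefficients and scale while lowering a regularizer.

Section 2 describes the method and Section 3 gives its theory. Section 4 treats models with a vanishing scale, and Section 5 concludes. All proofs are in the Supplementary Materials after the references.

# 2 Methodology

We begin with notation. Let $\rho_\eta(a)=a\{\eta-1(a\le0)\}$ be the check loss, and put
$$\phi(a,g)=\frac a{|a|+g},\qquad a\in\mathbb R,\ g>0.$$
For an integer interval $I$, let $I^o$ be its set of odd indices. The map $T_s$ keeps the $s$ largest coordinates of a vector in absolute value and sets the others to zero. We assume $n\ge5$ and $1\le s\le p$. The inputs include $s$ and the regularity constant $L\ge1$ of Section 3.

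A *scale class* $\mathcal S$ is a set of positive functions on $\mathbb R^p$. It has *complexity* $d$ if $d\ge s\log(pn)$ and it has at most $e^d$ distinct restrictions to any $2n$ points. Suprema over infinite classes are assumed measurable, and minima over them need only be attained to within one.

## 2.1 New Estimation and Algorithms

### 2.1.1 A Two-step Weighted Sign Estimator

We first define the *fit* on an interval $I$. It is selected from a list $\mathcal B$ of $s$-sparse vectors and a list $\mathcal G\subset\mathcal S$, both of which may depend on the observations in $I^o$. The selection uses pairwise tests, in the spirit of Birgé (2006) and Baraud et al. (2017).

With $h(x)=\phi(x^\top(b-b'),g(x))$, let $\widehat b_I$ minimize over $b\in\mathcal B$
$$\Gamma(b)=\sup_{b'\in\mathcal B,\,g\in\mathcal G}\sum_{i\in I^o}\Big[h(X_i)\{1(Y_i\le X_i^\top b)-\eta\}-\frac{h^2(X_i)}{12L}\Big].\tag{2.1}$$
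Put $K_0=112L^2$, $\pi_0=1/(7L)$ and
$$D(g,g')=\sum_{i\in I^o}1\{g'(X_i)>K_0g(X_i)\}\big[1\{|Y_i-X_i^\top\widehat b_I|\le g(X_i)\}-\pi_0\big].$$
Let $\widehat g_I$ minimize over $g\in\mathcal G$
$$\Upsilon(g)=\sup_{g'\in\mathcal G}\{D(g',g)-D(g,g')\}.\tag{2.2}$$
The fit is $(\widehat b_I,\widehat g_I)$. The *contrast* of two fits $(b,g)$ and $(b',g')$ is the function $x\mapsto\phi(x^\top(b'-b),g(x)+g'(x))$.

**Step 1 (Isolate the change points).** For $m=2,4,8,\dots$, consider the windows $W=(lm,(l+3)m]\subset(0,n]$ with integer $l$. Each consists of three blocks of length $m$. Let $h_W$ be the contrast of the fits on the first and third blocks. Given a constant $\zeta$, flag $W$ if
$$\sum_{i\in W^o}h_W^2(X_i)>\zeta d.$$
Go through the flagged windows from shortest to longest, and retain each one that is disjoint from those already retained. Label the retained windows $W_1,\dots,W_{\widehat k}$ from left to right. This rule draws on Baranowski et al. (2019), Kovács et al. (2023) and Pilliat et al. (2023).

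**Step 2 (Refine the locations).** Let $I_1,\dots,I_{\widehat k+1}$ be the gaps before, between and after the retained windows. Let $(\widehat\beta_j,\widehat\sigma_j)$ be the fit on $I_j$, and let $h_j$ be the contrast of the fits on $I_j$ and $I_{j+1}$. Set $\widehat\tau_j=\widehat t_j/n$, where
$$\widehat t_j\in\arg\max_{t\in W_j}\sum_{i\in W_j,\ i\le t,\ i\text{ even}}h_j(X_i)\Big[1\Big\{Y_i\le X_i^\top\frac{\widehat\beta_j+\widehat\beta_{j+1}}2\Big\}-\eta\Big].\tag{2.3}$$

The two algorithms below differ only in their lists.

### 2.1.2 The Exhaustive Search Based Approach

**Algorithm 1: Exhaustive Sign Segmentation (ESS).** Given a scale class $\mathcal S$ of complexity $d$, run Steps 1 and 2 with $\mathcal G=\mathcal S$ and with $\mathcal B$ the set of all $s$-sparse vectors.

ESS is not computationally efficient. It shows what is statistically possible for an arbitrary design.

### 2.1.3 The Reweighted Lasso Based Approach

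To obtain short lists, we estimate the scale by the distance between two regression quantiles. Fix a second level $\eta'\ne\eta$ and a constant $\Lambda$, and let $R=\lceil(L+1)\log_2(pn)\rceil$. Let $\mathcal V$ be the set of $2s$-sparse vectors whose coordinates are multiples of $2^{-R}/(pn)$ in $[-pn,pn]$. We use
$$\mathcal S=\{x\mapsto|x^\top\gamma|+2^{-k}:\gamma\in\mathcal V,\ 0\le k\le R\},\qquad d=C_0s\log(pn),$$
where $C_0=C_0(L)\ge1$ is large enough that $(R+1)\#\mathcal V\le e^d$.

**Algorithm 2: Lasso-based Sign Segmentation (LSS).** On an interval $I$, start from $\gamma^{(0)}=0$ and repeat the following for $k=0,\dots,R$.

1. Set $g^{(k)}(x)=|x^\top\gamma^{(k)}|+2^{-k}$ and $\lambda_k=\Lambda\{(d/s)\sum_{i\in I^o}g^{(k)}(X_i)^{-2}\}^{1/2}$.
2. Let $b^{(k)}=T_s\check b$, where $\check b$ minimizes
$$\sum_{i\in I^o}\frac{\rho_\eta(Y_i-X_i^\top b)}{g^{(k)}(X_i)}+\lambda_k\sum_{l:\,\gamma_l^{(k)}=0}|b_l|.\tag{2.4}$$
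Define $b'^{(k)}$ in the same way at level $\eta'$.
3. Obtain $\gamma^{(k+1)}\in\mathcal V$ by clipping the coordinates of $b'^{(k)}-b^{(k)}$ and rounding them toward zero.

Run Steps 1 and 2 with $\mathcal B=\{b^{(0)},\dots,b^{(R)}\}$ and $\mathcal G=\{g^{(0)},\dots,g^{(R)}\}$.

The coordinates in the current scale are left unpenalized because the weights make the design nearly singular in those directions. Problem (2.4) is a linear program. If its cost $\mathrm{Lasso}(m,p)$ is superadditive in $m$, then LSS costs $O(\log n\log(pn)\,\mathrm{Lasso}(n,p)+ns\log^4(pn))$.

# 3 Theoretical Properties

Both algorithms use the following assumptions.

**Assumption A.** The observations follow (1.1) and are independent. The $X_i$ have the law of a common vector $X$.

**Assumption B.** There are functions $\sigma_j$ with $\sigma_j(X)>0$ almost surely such that, for $i$ in segment $j$, almost surely,
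$$\frac1L\le\frac{\mathbb P(\epsilon_i\le a\mid X_i)-\eta}{\phi(a,\sigma_j(X_i))}\le L\qquad\text{for all }a\ne0.$$

**Assumption C.** For $j=1,\dots,\widetilde k$, $\min(n_j,n_{j+1})H_j\ge C_{SNR}\,d$.

Assumption B holds if the conditional density of $\epsilon_i/\sigma_j(X_i)$ is bounded above and below on a fixed neighborhood of zero. No moments are required, and the error law may vary with $i$ and $X_i$. The usual bounded density condition is the case $\sigma_j\equiv1$. Assumption C is void if $\widetilde k=0$.

We measure the error of a fit by
$$\mathcal R_{j,M}(b,g)=\mathbb E\phi^2(X^\top(b-\beta_j),\sigma_j(X))+\mathbb P\{g(X)/\sigma_j(X)\notin[1/M,M]\},$$
and put $K=3K_0$. The letters $c,C$ denote positive constants that depend only on $L$, and on $\Lambda$ for LSS.

## 3.1 Results for ESS

**Assumption D.** For each $j$, some $g\in\mathcal S$ satisfies $\mathbb P\{g(X)/\sigma_j(X)\notin[1/3,3]\}\le d/n$.

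**Theorem 3.1. (Arbitrary designs)** Suppose Assumptions A–D hold, $\zeta$ is sufficiently large given $L$, and $C_{SNR}$ is sufficiently large given $L$ and $\zeta$. There is an event of probability at least $1-e^{-d}$, determined by the odd-indexed observations $\mathcal O$, on which ESS satisfies

(1) $\widehat k=\widetilde k$;

(2) $\mathbb P\{|\widehat\tau_j-\widetilde\tau_j|\ge u/(nH_j)\mid\mathcal O\}\le6e^{-cu}$ for all $u>0$ and $j\le\widetilde k$;

(3) $\mathcal R_{j,K}(\widehat\beta_j,\widehat\sigma_j)\le Cd/n_j$ for all $j\le\widetilde k+1$.

Thus each location has error $O_P(1/(nH_j))$, and $\max_jnH_j|\widehat\tau_j-\widetilde\tau_j|=O_P(\log(\widetilde k+1))$.

**Remark 3.2.** Let $\sigma_j(x)=\ell(x^\top\gamma_j)$, where $\gamma_j$ is unknown and $s$-sparse and $\ell$ has at most two monotone pieces, as for $|a|$ or $e^a$. Suppose $\sigma_j(X)\in[(pn)^{-L},(pn)^L]$ with probability at least $1-1/n$. Clipping to this range and rounding up to powers of two gives a class satisfying Assumption D.

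Its members are step functions of $x^\top\gamma$ with $J=O(\log(pn))$ steps and possible values. For known $\ell$, the sign pattern bound in the proof of Lemma A.2 gives at most $p^s(4nJ+1)^s$ restrictions, so $d\asymp s\log(pn)$. For unknown $\ell$, there are at most $p^s(4n^2+1)^s$ orderings of the points and $(2nJ)^J$ step functions for each. Hence $d\asymp s\log(pn)+\log^2(pn)$ suffices.

## 3.2 Results for LSS

For a given segment, write $\sigma=\sigma_j(X)$. For $0<r\le1$ and $e\in\mathbb R^p$, define
$$\psi(r)=\mathbb E\Big(\frac r{\sigma+r}\Big)^2,\qquad N_r^2(e)=\frac1{\psi(r)}\mathbb E\Big(\frac{X^\top e}{\sigma+r}\Big)^2.$$

**Assumption E.** The smallest eigenvalue of $\mathbb EXX^\top$ is at least $1/L$. In each segment, $\mathbb E\{\exp(|X^\top v|/L)\mid\sigma\}\le2$ for all unit vectors $v$, and one of the following holds.

**(E1)** $\sigma_j\equiv1$.

**(E2)** $\sigma_j(x)=|x^\top\gamma_j|$, and:

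- Assumption B also holds with $(\epsilon_i,\eta)$ replaced by $(\epsilon_i-X_i^\top\gamma_j,\eta')$;
- $\beta_j$ and $\gamma_j$ are supported in a common set of size $s$;
- $\sigma\le L$ and $\mathbb P\{\sigma\le(pn)^{-L}\}\le1/n$;
- for each $r\in(0,1]$, every $e$ with $N_r(e)\le1$ can be written as $e=u+v$ with
$$\|v\|_2\le Lr,\qquad|X^\top u|\le L\sigma\ \text{ a.s.},\qquad|u_l|\le L|\gamma_{j,l}|\ \text{ for all }l.\tag{3.1}$$

Case (E2) says that the $\eta'$-quantile is also linear in the segment, with coefficient $\beta_j+\gamma_j$. With $u=0$, (3.1) is a lower eigenvalue bound for the weighted design. The term $u$ exempts directions, such as $\gamma_j$ itself, that vanish together with the scale. The algorithm is not told which case holds.

**Theorem 3.3. (Polynomial time)** Suppose Assumptions A–C and E hold. Let $\Lambda$, $\zeta$ and $C_{SNR}$ be sufficiently large, each given $L$ and the preceding constants. Then all conclusions of Theorem 3.1 hold for LSS, with $d=C_0s\log(pn)$.

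**Corollary 3.4. (Bounded densities)** In Theorem 3.3, let (E1) hold in all segments, and put $\kappa_j=\min(1,\|\beta_{j+1}-\beta_j\|_2)$. Assumption C holds if $\kappa_j^2\min(n_j,n_{j+1})$ exceeds a sufficiently large multiple of $s\log(pn)$ for every $j$. In that case, if $\widetilde k\ge1$,
$$|\widehat\tau_j-\widetilde\tau_j|=O_P\Big(\frac1{n\kappa_j^2}\Big),\qquad\|\widehat\beta_j-\beta_j\|_1=O_P\Big(s\sqrt{\frac{\log(pn)}{n_j}}\Big).$$

The jump size in Wang et al. (2025) is at most $\min_j\|\beta_{j+1}-\beta_j\|_2$. For bounded jumps, $p\ge n$ and designs as in Assumption E, we therefore recover their rates at each change point. We do so with $\xi=0$ and without the second condition in (1.2).

## 3.3 A Lower Bound for Localization

Fix any law of $X$, any positive function $\sigma$ and any coefficients $\beta_j$. Let $\epsilon_i=\sigma(X_i)\varepsilon_i$, where the $\varepsilon_i$ are independent of the design and normal with variance one and $\eta$-quantile zero. Assumption B then holds with $\sigma_j=\sigma$. Given integers $1\le l_j<n_{j+1}$ and $\theta\in\{0,1\}^{\widetilde k}$, let $\mathbb P_\theta$ have change points $t_j+\theta_jl_j$.

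**Theorem 3.5. (Optimality)** Suppose every $H_j\le1/6$. For any estimator, let $E_j$ be the event $|\widehat t_j-t_j-\theta_jl_j|\ge l_j/2$. Then
$$\max_\theta\mathbb P_\theta(E_j)\ge\tfrac14e^{-12l_jH_j},\qquad\max_\theta\mathbb P_\theta\Big(\bigcup_jE_j\Big)\ge1-\exp\Big(-\tfrac14\sum_je^{-12l_jH_j}\Big).$$

The first inequality matches Result (2), even if the coefficients and the scale are known. With $l_j=\lceil\log\widetilde k/(24H_j)\rceil$, the second bound tends to one as $\widetilde k\to\infty$. The factor $\log\widetilde k$ in the maximal error is therefore necessary, as it is for univariate means (Verzelen et al., 2023). In particular, a bound $O_P(1/(n\kappa^2))$ on the maximal error can hold in general only for bounded $\widetilde k$.

# 4 Application to Models with a Vanishing Scale

In both models below, LSS does not know which covariate drives the scale. Constants may depend on $\alpha$, the two levels and the law of $\varepsilon$.

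**Model I (power scale).** Let $X=(1,U,Z^\top)^\top$, where $\mathbb P(U\le a)=a^\alpha$ on $[0,1]$ with $0<\alpha<2$, and $Z\sim N(0,I)$ is independent of $U$. The error is $U\varepsilon$, where $\varepsilon$ is independent of $X$ and has a positive continuous density and $\eta$-quantile zero.

**Model II (Model 3 of Wang et al., 2025).** The vector $(U,Z^\top)^\top$ is centered normal with covariance $(0.5^{|k-l|})$, conditioned on $[-10,10]^{p-1}$. The response is an $s$-sparse linear function of $(1,U,Z^\top)$ plus $U\varepsilon$, with independent $\varepsilon\sim t_2$. Here we set $\alpha=1$. As covariates for LSS we use an intercept and the positive and negative parts of all coordinates, each centered at its mean. Every conditional quantile is then linear, with at most $2s+3$ nonzero coefficients.

Both models have unbounded conditional densities. In this section, $\kappa_j$ is the Euclidean norm of the $j$-th jump in the coefficients of $Z$.

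**Theorem 4.1. (Faster rates)** Models I and II satisfy Assumptions B and E with a constant $L$ and sparsity at most $2s+3$. Suppose $\widetilde k\ge1$ and, for all $j$, $\kappa_j\le1$ and
$$\kappa_j^\alpha\min(n_j,n_{j+1})\ge C's\log(pn)\tag{4.1}$$
with $C'$ sufficiently large. Then LSS, tuned as in Theorem 3.3, satisfies $\mathbb P(\widehat k=\widetilde k)\to1$ and
$$|\widehat\tau_j-\widetilde\tau_j|=O_P\Big(\frac1{n\kappa_j^\alpha}\Big).$$
In segment $j$, it estimates the coefficients of the covariates built from $Z$ with $\ell_2$ error $O_P(\{s\log(pn)/n_j\}^{1/\alpha})$.

The check loss cannot achieve this localization rate. Let $\ddot\tau$ be the oracle of Wang et al. (2025, eq. (2.10)), which minimizes the total check loss over the location using the true coefficients. Put $\mu(\kappa)=\mathbb E\min(1,\kappa/|U|)$. This has order $\kappa^\alpha$ if $\alpha<1$, $\kappa\log(1/\kappa)$ if $\alpha=1$, and $\kappa$ if $\alpha>1$.

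**Theorem 4.2. (Suboptimality of the oracle)** In Model I or II, let there be one change, at $n/2$, affecting only the coefficients of $Z$. If its size $\kappa$ tends to zero and $n\ge\mu(\kappa)^{-2}$, then
$$\liminf\mathbb P\{n|\ddot\tau-\widetilde\tau_1|\ge c\mu(\kappa)^{-2}\}\ge0.01.$$

For every $\alpha\in(0,2)$, $\mu(\kappa)^{-2}$ exceeds $\kappa^{-\alpha}$ by a polynomial factor.

**Theorem 4.3. (Necessity of the signal condition)** In Model I, let $\varepsilon$ be normal with variance one, $n$ be even, $s\le p^{1/3}$ and $p\to\infty$. Consider testing no change against one change at $n/2$ with $\kappa\le\kappa_1\le2\kappa$. For every test, the two worst-case error probabilities sum to at least
$$1-\frac{Cn\kappa^\alpha}{s\log p}-o(1).$$

Thus (4.1) is sharp up to a constant in this setting when $\log n=O(\log p)$. Table 1 collects the comparisons.

**Table 1.** Guarantees for one location when $\kappa\le1$. RDP and RBS are the algorithms of Wang et al. (2025), and both need a further condition of order $s^2$ on the segment length. Cost is in units of $\mathrm{Lasso}(n,p)$.

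| Method | Setting | Signal condition | Localization error | Cost |
|---|---|---|---|---|
| RDP | bounded density | $\kappa^2\delta n\gtrsim s\log^{1+\xi}(pn)$ | $1/(n\kappa^2)$ | $n^2$ |
| RBS | bounded density | $\kappa^2\delta^3n\gtrsim s\log^{1+\xi}(pn)$ | $1/(n\kappa^2)$ | $n\log n$ |
| LSS | bounded density | $\kappa^2\delta n\gtrsim s\log(pn)$ | $1/(n\kappa^2)$ | $\log n\log(pn)$ |
| Oracle | Model II | – | at best $1/\{n\kappa^2\log^2(1/\kappa)\}$ | – |
| LSS | Model II | $\kappa\delta n\gtrsim s\log(pn)$ | $1/(n\kappa)$ | $\log n\log(pn)$ |

# 5 Summary

Under heteroscedasticity, a change in a high-dimensional quantile regression can be located at the rate $1/(nH_j)$ without knowledge of the scale. This rate is optimal and can be polynomially faster than the check loss oracle. It is attained in polynomial time for bounded densities and for sparse linear scales.

The results have limits. The tuning uses $s$ and $L$, and we have neither optimized the constants nor studied numerical performance. Within a segment, the scale may vary over time only by a bounded factor, and under (E2) the second quantile must stay fixed. Since $H_j\le1$, we do not claim exact recovery for diverging jumps.

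# References

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *arXiv:2306.14288*.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* **81**.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**.

Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. *arXiv:2402.06915*.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. *arXiv:2507.02552*.

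Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. *arXiv:2612.22385*.

Francq, C., Trapani, L. and Zakoïan, J.-M. (2025). Inference on breaks in weak location time series models with quasi-Fisher scores. MPRA Paper 123741.

Koenker, R. and Zhao, Q. (1994). L-estimation for linear heteroscedastic models. *J. Nonparametr. Stat.* **3**.

Kovács, S., Bühlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika* **110**.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. *J. Amer. Statist. Assoc.* **113**.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

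Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* **6**.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* **17**.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. *AISTATS*.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* **36**.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**.

Wang, X., Liu, B., Zhang, X. and Liu, Y. (2025). Efficient multiple change point detection and localization for high-dimensional quantile regression with heteroscedasticity. *J. Amer. Statist. Assoc.*

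Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* **52**.

# Supplementary Materials

## A Useful Lemmas

The function $|\phi(a,g)|$ is increasing in $|a|$, subadditive in $a$ and decreasing in $g$. For $M\ge1$,
$$|\phi(a,g/M)|=|\phi(Ma,g)|\le M|\phi(a,g)|.\tag{A.1}$$
Write $F_i(a)=\mathbb P(\epsilon_i\le a\mid X_i)-\eta$. Within one segment we drop the index $j$. Expectations involving a fitted function are taken with that function held fixed.

**Lemma A.1.** Let $\sigma=\sigma_j(X_i)$. For all real $a,a'$, all $g>0$ and all $M\ge1$,
$$\phi(a,g)F_i(a+a')\ge\frac{\phi^2(a,g)}{2ML}-8ML\{\phi^2(a',\sigma)+1(g<\sigma/M)\}.$$

*Proof.* The left side is at least $-1$, which settles the case $g<\sigma/M$. Otherwise (A.1) gives $|\phi(a,g)|\le2M|\phi(a/2,\sigma)|$.

If $|a'|\le|a|/2$, then $F_i(a+a')$ has the sign of $a$ and absolute value at least $|\phi(a/2,\sigma)|/L$. The claim follows.

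If $|a'|>|a|/2$, then $|\phi(a,g)|\le2M|\phi(a',\sigma)|$ and $|F_i(a+a')|\le3L|\phi(a',\sigma)|$. The left side is then at least $-6ML\phi^2(a',\sigma)$, while $\phi^2(a,g)/(2ML)\le2ML\phi^2(a',\sigma)$. ∎

Let $\mathcal F$ consist of the functions
$$h^2(x),\qquad h(x)\{1(y\le x^\top b)-\eta\},\qquad1\{g'(x)>K_0g(x)\}[1\{|y-x^\top b|\le g(x)\}-\pi_0].$$
Here $b,b'$ are $s$-sparse, $g,g'\in\mathcal S$, and $h$ is $\phi(x^\top(b-b'),g)$ or $\phi(x^\top(b-b'),g+g')$. Write $f_i=f(X_i,Y_i)$.

**Lemma A.2.** With probability at least $1-e^{-2d}$, for all intervals $I$, all $f\in\mathcal F$ and all $\lambda\in(0,1]$,
$$\Big|\sum_{i\in I^o}(f_i-\mathbb Ef_i)\Big|\le\lambda\sum_{i\in I^o}\mathbb Ef_i^2+\frac{Cd}\lambda.$$

*Proof.* Round each $f$ toward zero to a multiple of $1/n$. This changes the left side by at most 2 and does not increase the right side, so it suffices to treat the rounded class.

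Fix $2n$ points, the supports of $b,b'$, and the values of $g,g'$ at these points. There are at most $p^{2s}e^{2d}$ choices of supports and values. Since $\phi(\cdot,g)$ is increasing, the rounded values of $f$ are determined by the signs of $O(n^2)$ affine functions of $(b,b')\in\mathbb R^{2s}$. Any $M$ affine functions on $\mathbb R^k$ have at most $\sum_{l\le k}2^l\binom Ml\le(2M+1)^k$ sign patterns. Hence the rounded class has at most $e^{Cd}$ restrictions, and so does the class of its squares.

We now use offset symmetrization (cf. Liang et al., 2015). Let $f_i'$ be computed from an independent copy of the sample, and let $\omega_i$ be independent random signs. By Jensen's inequality and symmetry,
$$\mathbb E\sup_fe^{\pm\lambda\sum(f_i-\mathbb Ef_i)-\lambda^2\sum(f_i^2+\mathbb Ef_i^2)}\le\mathbb E\sup_fe^{\lambda\sum\omega_i(f_i-f_i')-\lambda^2\sum(f_i^2+f_i'^2)}\le e^{Cd}.$$
For the last step, condition on both samples, bound the supremum by a sum, and use $\cosh\{\lambda(a-a')\}\le e^{\lambda^2(a^2+a'^2)}$.

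Apply Markov's inequality and a union bound over intervals and dyadic $\lambda\in[1/(8n),1]$. With the stated probability,
$$\Big|\sum(f_i-\mathbb Ef_i)\Big|\le\lambda\sum(f_i^2+\mathbb Ef_i^2)+Cd/\lambda$$
holds for the rounded functions and for their squares. For the squares, $\lambda=1/2$ and $f^4\le f^2$ give $\sum f_i^2\le3\sum\mathbb Ef_i^2+Cd$. Substitute this bound and use a dyadic value in $(\lambda/8,\lambda/4]$. This proves the claim for $\lambda\ge1/n$, and it is trivial for smaller $\lambda$. ∎

**Lemma A.3.** On the event of Lemma A.2, let $I$ lie in one segment and put $m=\#I^o$. For all $b^\circ\in\mathcal B$ and $g^\circ\in\mathcal G$,
$$m\mathcal R_K(\widehat b_I,\widehat g_I)\le Cd^\circ,\qquad\text{where }d^\circ=d+m\mathcal R_3(b^\circ,g^\circ).$$

*Proof.* Put $\phi^\circ=\phi(X^\top(b^\circ-\beta),\sigma)$.

*Coefficients.* By Lemma A.2 with $\lambda=1/(96L)$, each sum in (2.1) is within $m\mathbb Eh^2/(48L)+Cd$ of its expectation. At $b=b^\circ$, Assumption B bounds the mean of a summand by
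$$L\mathbb E|h\phi^\circ|-\frac{\mathbb Eh^2}{12L}\le-\frac{\mathbb Eh^2}{24L}+6L^3\mathbb E(\phi^\circ)^2.$$
Therefore $\Gamma(\widehat b_I)\le\Gamma(b^\circ)+1\le Cd^\circ$.

At $b=\widehat b_I$, choose $(b',g)=(b^\circ,g^\circ)$. Lemma A.1 with $M=3$ gives $\Gamma(\widehat b_I)\ge m\mathbb Eh^2/(16L)-Cd^\circ$, so $m\mathbb Eh^2\le Cd^\circ$ for this $h$. By subadditivity and (A.1),
$$|\phi(X^\top(\widehat b_I-\beta),\sigma)|\le3|h|+1(g^\circ>3\sigma)+|\phi^\circ|.$$
This bounds the first term of $\mathcal R_K$.

*Scale.* Let $\mathcal A$ be the set of $x$ with $g^\circ/\sigma\in[1/3,3]$ and $|x^\top(\widehat b_I-\beta)|\le\sigma/K_0$. The first part and Markov's inequality give $m\mathbb P(X\notin\mathcal A)\le Cd^\circ$. Write $\widehat\epsilon_i=Y_i-X_i^\top\widehat b_I$. On $\mathcal A$,
$$\mathbb P(|\widehat\epsilon_i|\le g^\circ\mid X_i)\ge\mathbb P(|\epsilon_i|\le\sigma/6\mid X_i)\ge2\pi_0.$$
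On $\mathcal A\cap\{g^\circ>K_0g\}$,
$$\mathbb P(|\widehat\epsilon_i|\le g\mid X_i)\le\mathbb P(|\epsilon_i|<4\sigma/K_0\mid X_i)\le8L/K_0=\pi_0/2.$$
The second moment of a summand of $D(g,g')$ is at most $\mathbb P(g'>K_0g)$. Lemma A.2 with $\lambda=\pi_0/4$ therefore gives, for every $g\in\mathcal G$,
$$D(g^\circ,g)-D(g,g^\circ)\ge\frac{\pi_0m}4\mathbb P\{g/g^\circ\notin[1/K_0,K_0]\}-Cd^\circ.$$
It follows that $\Upsilon(g^\circ)\le Cd^\circ$, and hence $\Upsilon(\widehat g_I)\le Cd^\circ$. At $g=\widehat g_I$ the left side is at most $\Upsilon(\widehat g_I)$. Since $K=3K_0$, this bounds the second term of $\mathcal R_K$. ∎

## B Proof of Theorem 3.1

Work on the event of Lemma A.2. Take $b^\circ=\beta_j$ and $g^\circ$ from Assumption D in Lemma A.3. This gives
$$\#I^o\cdot\mathcal R_{j,K}(\widehat b_I,\widehat g_I)\le Cd\quad\text{for every }j\text{ and every interval }I\text{ in segment }j.\tag{B.1}$$
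The rest of the proof uses the lists only through (B.1).

*Contrasts.* Suppose two fits have errors at most $\varrho$ relative to segments $j$ and $j'\in\{j,j+1\}$. Put $H=0$ if $j'=j$, and $H=H_j$ otherwise. Outside a set of probability $2\varrho$, the sum of the fitted scales is within a factor $K$ of $\sigma_j+\sigma_{j'}$. By (A.1) and subadditivity, the contrast $h$ satisfies
$$cH-C\varrho\le\mathbb Eh^2\le CH+C\varrho.\tag{B.2}$$

*Results (1) and (3).* Say that a window covers $t_j$ if it contains both $t_j$ and $t_j+1$. If a window covers no change point, (B.1), (B.2) and Lemma A.2 bound its statistic by $Cd$. For large $\zeta$, every flagged window therefore covers a change point.

Let $m_j$ be the least power of two that is at least $C_1d/H_j$, where $C_1\ge2$ is chosen below. If $C_{SNR}\ge24C_1$, then $m_j\le\min(n_j,n_{j+1})/12$. Consider the window of length $3m_j$ whose middle block contains $t_j$. Its outer blocks lie in segments $j$ and $j+1$, so its statistic is at least $cm_jH_j-Cd$. It is flagged if $C_1$ is large given $\zeta$.

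Some retained window of length at most $3m_j$ must meet this window, and so lies within distance $5m_j$ of $t_j$. It covers a change point, which can only be $t_j$. We obtain $\widetilde k$ distinct retained windows in this way. Any further retained window would cover a change point and meet one of them, which is impossible.

Thus $\widehat k=\widetilde k$, and $W_j$ covers $t_j$ only. The gap $I_j$ lies in segment $j$ and has length at least $n_j/2$, so (B.1) gives Result (3).

*Result (2).* Condition on $\mathcal O$. By Result (3) and Assumption C, the two fits used in (2.3) have errors at most $\varrho=CH_j/C_{SNR}$. For large $C_{SNR}$, (B.2) gives $\mathbb Eh_j^2\asymp H_j$.

Let $\xi_i$ be the summand in (2.3). We have $h_j(X_i)=\phi(a,g)$ with $a=X_i^\top(\widehat\beta_{j+1}-\widehat\beta_j)/2$ and $g=(\widehat\sigma_j+\widehat\sigma_{j+1})(X_i)/2$. For $i\le t_j$, apply Lemma A.1 with $M=2K$ and $a'=X_i^\top(\widehat\beta_j-\beta_j)$ to get
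$$\mathbb E\xi_i\ge\frac{\mathbb Eh_j^2}{4KL}-16KL\varrho\ge cH_j.$$
For $i>t_j$, use $-a$ and $a'=X_i^\top(\widehat\beta_{j+1}-\beta_{j+1})$ to get $\mathbb E\xi_i\le-cH_j$.

Also $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le CH_j$. Hence there are constants $\vartheta,c_1\in(0,1)$ with $\mathbb Ee^{\vartheta\xi_i}\le e^{-c_1H_j}$ for $i>t_j$. If $S_l$ is the sum of the first $l$ terms after $t_j$, then $\exp(\vartheta S_l+c_1lH_j)$ is a nonnegative supermartingale.

The event $\widehat t_j\ge t_j+2k$ forces $S_l\ge0$ for some $l\ge k$. By Ville's maximal inequality, it has probability at most $e^{-c_1kH_j}$. The other side is symmetric. Taking $k=\lfloor u/(2H_j)\rfloor$ and using $H_j\le1$ gives the bound $6e^{-c_1u/2}$. ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

Fix an interval $I$ in one segment, and let $m=\#I^o$. Let $S$ be a set of size $s$ that supports $\beta$ and, under (E2), also $\gamma$. Put $w=r/(\sigma+r)$, so that $\psi(r)=\mathbb Ew^2$. Assumption E gives $\sigma\le L$ and $\mathbb E\{(X^\top e)^2\mid\sigma\}\le4L^2\|e\|_2^2$. Together with the eigenvalue bound, this yields
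$$\frac{\|e\|_2}{2L^{3/2}}\le N_r(e)\le\frac{2L\|e\|_2}r,\qquad\psi(1)\ge\frac1{4L^2}.\tag{C.1}$$
Directly from the definitions,
$$\psi(r)/4\le\psi(r/2)\le\psi(r),\qquad N_{r/2}\le4N_r,\qquad\mathbb P(\sigma\le r)\le4\psi(r).\tag{C.2}$$

Consider a deterministic pair $(r,\bar\gamma)$ with $r\in\{1,1/2,\dots,2^{-R}\}$ and $\bar\gamma\in\mathcal V$. Call it *admissible* if either $(r,\bar\gamma)=(1,0)$, or (E2) holds and $N_r(\bar\gamma-\gamma)\le c_0/(4L)$. The constant $c_0\le1$ is fixed in the next lemma. Write $\bar\sigma=|X^\top\bar\gamma|+r$, $S_0=\operatorname{supp}\bar\gamma$, $V_e=X^\top e/\bar\sigma$ and $\psi=\psi(r)$.

**Lemma C.1.** There are $c_0$ and $A\ge1$, depending only on $L$, such that for every admissible pair and every $e$ with $N_r(e)=1$:

(i) $\mathbb EV_e^2\exp(|V_e|/A)\le A\psi$;

(ii) $\mathbb EV_e^21(\sigma\le A\bar\sigma)\ge\psi/A$;

(iii) $\psi/A\le\mathbb E(r/\bar\sigma)^2\le A\psi$;

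(iv) $\|e_{S_0^c}\|_2\le Ar$.

If $r<1$, then also (v) $\mathbb P(\bar\sigma/\sigma\notin[1/3,3])\le A\psi$.

*Proof.* For the pair $(1,0)$ we have $\bar\sigma=1$. The claims then follow from (C.1), $\sigma\le L$ and the exponential moment bound.

Otherwise, (3.1) and homogeneity give $\bar\gamma-\gamma=u'+v'$ with
$$|X^\top u'|\le\sigma/4,\qquad|u_l'|\le|\gamma_l|/4,\qquad\|v'\|_2\le c_0r/4.$$
Split $e=u+v$ as in (3.1), and define
$$\xi=\max\Big\{\frac{4|X^\top v'|}{c_0r},\frac{|X^\top v|}{Lr}\Big\},\qquad B=\{c_0w\xi>1\},\qquad V^0=\frac{X^\top e}{\sigma+r}.$$
Then $\mathbb E\{\exp(\xi/L)\mid\sigma\}\le4$, $\mathbb E(V^0)^2=\psi$ and $|V^0|\le L(1+w\xi)$. Off $B$,
$$1/2\le\bar\sigma/(\sigma+r)\le3/2.\tag{C.3}$$

On $\{w\xi\le1\}$ we have $|V_e|\le2|V^0|\le4L$. On $\{w\xi>1\}$ we have $\sigma<r\xi$, so $|V_e|\le|X^\top e|/r\le2L\xi$. The indicator of the latter event is at most $w^2\xi^2$. For $A\ge4L^2$, conditioning on $\sigma$ gives
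$$\mathbb EV_e^2\exp(|V_e|/A)\le12\psi+4L^2\mathbb E\{w^2\xi^4\exp(\xi/(2L))\}\le C\psi.$$
This proves (i).

Since $1_B\le c_0^2w^2\xi^2$, both $\mathbb P(B)$ and $\mathbb E(V^0)^21_B$ are at most $Cc_0^2\psi$. Choose $c_0$ so that both are at most $\psi/2$. By (C.3), the expectations in (ii) and (iii) are then at least $2\psi/9$, and the one in (iii) is at most $5\psi$. Off $B\cup\{\sigma\le r\}$, (C.3) gives $\bar\sigma/\sigma\in[1/2,3]$, so (v) follows from (C.2).

For $l\notin S_0$ we have $|v_l'|=|\gamma_l+u_l'|\ge3|\gamma_l|/4$. Hence $\|\gamma_{S_0^c}\|_2\le r/3$, and $\|e_{S_0^c}\|_2\le L\|\gamma_{S_0^c}\|_2+Lr\le2Lr$. ∎

**Lemma C.2.** If $\Lambda$ is large given $L$, there is a constant $C_2$ with the following property. Let $(r,\bar\gamma)$ be admissible and $m\psi\ge C_2d$. With probability at least $1-e^{-6d}$, every minimizer $\check b$ of (2.4), with $(r,\bar\gamma)$ in place of $(2^{-k},\gamma^{(k)})$, satisfies
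$$N_r(T_s\check b-\beta)\le C_2\sqrt{d/(m\psi)}.$$
Under (E2), the same holds at level $\eta'$ with target $\beta+\gamma$.

*Proof.* The argument is the same at both levels. It localizes by convexity, as in van de Geer (2008). Put $\vartheta=\sqrt{d/(m\psi)}$, $\nu=\sqrt{m\psi d}$, $J=S\cup S_0$ and
$$\|e\|_*=N_r(e)+\frac{\|e_{J^c}\|_1}{r\sqrt s},\qquad\mathcal L(e)=\sum_{i\in I^o}\frac{\rho_\eta(\epsilon_i-X_i^\top e)-\rho_\eta(\epsilon_i)}{\bar\sigma(X_i)}.$$

*Penalty level.* The variables $(r/\bar\sigma(X_i))^2$ lie in $[0,1]$. By (iii) and Chernoff's bound, except with probability $2\exp\{-m\psi/(8A)\}$, the penalty level $\lambda$ satisfies
$$\Lambda\nu/\sqrt{2A}\le\lambda r\sqrt s\le\Lambda\nu\sqrt{2A}.\tag{C.4}$$

*Curvature.* By Assumption B,
$$\mathbb E\{\rho_\eta(\epsilon_i-a)-\rho_\eta(\epsilon_i)\mid X_i\}=\int_0^aF_i\ge\frac{a^2}{2L(|a|+\sigma)}.$$
Let $N_r(e)=x\in(0,1]$ and $V=V_{e/x}$. Cauchy–Schwarz, (i) and (ii) give
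$$\mathbb E\mathcal L(e)\ge\frac{mx^2}{2L}\mathbb E\frac{V^21(\sigma\le A\bar\sigma)}{|V|+A}\ge\frac{mx^2}{2L}\frac{(\psi/A)^2}{\mathbb EV^2(|V|+A)}\ge\frac{m\psi x^2}{2LA^4}.\tag{C.5}$$

*Fluctuation.* Suppose $\|e\|_*\le1$. Cut $e_{J^c}$ into groups of $s$ coordinates in decreasing order of magnitude. By (iv), their Euclidean norms sum to at most $Ar+\|e_{J^c}\|_1/\sqrt s\le(A+1)r$. By (C.1), their $N_r$ norms sum to at most $2L(A+1)$, and so $N_r(e_J)\le1+2L(A+1)$.

Thus $e$ lies in a constant multiple of the convex hull of the $3s$-sparse vectors with $N_r\le1$. Taking a $1/2$-net on each support, we find a set $\mathcal N$ of such vectors with $\#\mathcal N\le(5p)^{3s}\le e^{3d}$ and $\{\|e\|_*\le1\}\subset C\operatorname{conv}\mathcal N$.

We use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent summands $\varphi_i(V_{e,i})$, with $\varphi_i$ 1-Lipschitz and $\varphi_i(0)=0$, and for convex increasing $\Phi\ge0$, they give
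$$\mathbb E\Phi\Big(\sup_e\Big|\sum_i\{\varphi_i(V_{e,i})-\mathbb E\varphi_i(V_{e,i})\}\Big|\Big)\le\mathbb E\Phi\Big(4\sup_e\Big|\sum_i\omega_iV_{e,i}\Big|\Big).$$
Here $\varphi_i$ may depend on observation $i$, and the summands of $\mathcal L$ have this form.

Fix $t>0$ and let $Z_t=\sup_{\|e\|_*\le t}|\mathcal L(e)-\mathbb E\mathcal L(e)|$. By (i), $\mathbb E\exp(a\omega_iV_{e,i})\le\exp(Aa^2\psi)$ for $|a|\le1/A$ and $e\in\mathcal N$. Since $\vartheta$ is small when $C_2$ is large,
$$\mathbb E\exp(\vartheta Z_t/t)\le2e^{3d}\exp(Cm\psi\vartheta^2)\le e^{Cd}.$$
Hence $Z_t\le C_3t\nu$ with probability at least $1-e^{-7d}$, where $C_3$ depends only on $L$.

*Localization.* Take $\Lambda\ge2C_3\sqrt{2A}$ and $t=C_4\vartheta$. Let $\|e\|_*=t$ and $x=N_r(e)$. By (iv), moving from $\beta$ to $\beta+e$ changes the penalty by at least
$$\lambda(\|e_{J^c}\|_1-\|e_{S\setminus S_0}\|_1)\ge\lambda r\sqrt s\{t-(A+1)x\}.$$
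If $t\le1$, then (C.4) and (C.5) show that the objective increases by at least
$$cm\psi x^2-C\nu x+C_3t\nu\ge(C_3C_4-C)d.$$
Choose $C_4$ to make this positive, and then $C_2$ large enough that $t\le1$. By convexity, every minimizer satisfies $N_r(\check b-\beta)<t$.

*Thresholding.* Write $\check b-\beta=u+v$, using (3.1) under (E2) and taking $u=0$ under (E1). In both cases $\beta+u$ is supported on $S$ and $\|v\|_2\le Crt$. Since $T_s\check b$ is a best $s$-sparse approximation, $\|T_s\check b-\check b\|_2\le\|v\|_2$. By (C.1), $N_r(T_s\check b-\beta)\le Ct$. Enlarging $C_2$ gives the stated bound and probability. ∎

**Proof of Theorem 3.3.** There are at most $2n^2e^d\le e^{4d}$ choices of interval, admissible pair and level. With probability at least $1-e^{-2d}$, Lemma C.2 holds for all those with $m\psi\ge C_2d$. It therefore applies to the data-dependent pairs generated by LSS whenever they are admissible. Intersect this event with that of Lemma A.2.

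By Lemma A.3 and Section B, it suffices to find $b^\circ\in\mathcal B$ and $g^\circ\in\mathcal G$ with $m\mathcal R_3(b^\circ,g^\circ)\le Cd$. Let $C_5\ge C_2$ be a large constant.

If $m\psi(1)<C_5d$, then $m\le Cd$ and any pair will do. Assume the contrary. Under (E1), $g^{(0)}=\sigma$ and
$$\mathcal R_3(b^{(0)},g^{(0)})\le4\psi(1)N_1^2(b^{(0)}-\beta)\le Cd/m.$$

Under (E2), let $k^*$ be the largest $k\le R$ with $m\psi(2^{-k})\ge C_5d$. Since $\psi(2^{-R})\le1/n+(pn)^{-2}$, we have $k^*<R$. We claim that $(2^{-k},\gamma^{(k)})$ is admissible for all $k\le k^*+1$.

This holds for $k=0$. Suppose it holds for some $k\le k^*$, and put $r=2^{-k}$. Lemma C.2 and (C.2) give
$$N_{r/2}(b'^{(k)}-b^{(k)}-\gamma)\le8C_2/\sqrt{C_5}.$$
We have $\|\gamma\|_2^2\le L\mathbb E\sigma^2\le L^3$ and $n\ge C_5$, so by (C.1) no coordinate is clipped. Rounding adds at most $\sqrt{2s}\,2^{-R}/(pn)$ in Euclidean norm, and hence at most $3L/C_5$ in the norm $N_{r/2}$. For large $C_5$ the total is below $c_0/(4L)$, which proves the claim.

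Now put $r=2^{-k^*}$, so that $\psi(r)\le4C_5d/m$ by (C.2). Take $b^\circ=b^{(k^*)}$ and $g^\circ=g^{(k^*+1)}$. Since $\phi^2(a,\sigma)\le1(\sigma\le r)+4a^2/(\sigma+r)^2$, Lemmas C.1(v) and C.2 give
$$\mathcal R_3(b^\circ,g^\circ)\le4\psi(r)+4\psi(r)N_r^2(b^\circ-\beta)+A\psi(r/2)\le Cd/m.\qquad∎$$

**Proof of Corollary 3.4.** Assumption E and the Paley–Zygmund inequality give $\mathbb P(|X^\top e|\ge c\|e\|_2)\ge c$. Hence $\mathbb E\phi^2(X^\top e,2)\ge c\min(1,\|e\|_2^2)$, and in particular $H_j\ge c\kappa_j^2$. Since $n_j\ge C_{SNR}d$, Result (3) gives $\|\widehat\beta_j-\beta_j\|_2^2\le Cd/n_j$. The $\ell_1$ bound follows because the error is $2s$-sparse. ∎

## D Proof of Theorem 3.5

For one observation, the Hellinger affinity between segments $j$ and $j+1$ is $\mathbb E\exp(-a^2/8)$, where $a=X^\top(\beta_{j+1}-\beta_j)/\sigma(X)$. Since $\min(1,a^2/8)\le3\phi^2(a,2)$, it is at least $1-3H_j$.

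Give $\theta$ the uniform prior. The bit $\theta_j$ affects only the block $(t_j,t_j+l_j]$, and these blocks are disjoint. By Le Cam's inequality $\int\min(f,f')\ge\frac12(\int\sqrt{ff'})^2$, the Bayes error $q_j$ for this bit satisfies
$$q_j\ge\tfrac14(1-3H_j)^{2l_j}\ge\tfrac14e^{-12l_jH_j}.$$
The posterior factorizes, so no rule recovers all bits with probability above $\prod_j(1-q_j)\le\exp(-\sum_jq_j)$. Off $E_j$, rounding $\widehat t_j$ to the nearer of $t_j$ and $t_j+l_j$ recovers $\theta_j$. Both bounds follow. ∎

## E Proofs for Section 4

**Proof of Theorem 4.1.** Let $q\ne0$ be the difference of the $\eta'$- and $\eta$-quantiles of $\varepsilon$. In Model II, $U\varepsilon$ has the same conditional law as $|U|\varepsilon$. In both models, Assumption B therefore holds at both levels with $\sigma=|qU|$, and $X^\top\gamma=q|U|$.

Write $X^\top e=e_0+e_T^\top T+e_Z^\top\bar Z$. In Model I, $T=U$ and $\bar Z=Z$. In Model II, $T=(U_+,U_-)^\top$ and $\bar Z$ collects the centered covariates built from $Z$. We claim that
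$$\text{given }U,\quad e_Z^\top\bar Z\text{ has sub-exponential norm at most }C\|e_Z\|_2\text{ and variance at least }c\|e_Z\|_2^2.\tag{E.1}$$
This is clear in Model I.

In Model II, the precision matrix is tridiagonal and the coordinates are bounded. The conditional density of any one coordinate given the others thus lies between two positive constants on $[-10,10]$. By Bayes' rule, the law of $Z$ given $U$ has a bounded density with respect to its marginal law.

The joint density has the form $e^{-Q}$ on a convex set, with $\nabla^2Q\succeq I/3$. Under such a law, every 1-Lipschitz function is sub-Gaussian about its mean with an absolute constant (Ledoux, 2001). Since $e_Z^\top\bar Z$ is centered and $\|e_Z\|_2$-Lipschitz, the first part of (E.1) follows.

For the second part, choose the parity of coordinates of $Z$ that carries at least half of $\|e_Z\|_2^2$. Condition on $U$ and on the other coordinates. The chosen coordinates are then independent, with densities bounded below. The functions $1,z_+,z_-$ are linearly independent, so their variances sum to at least $c\|e_Z\|_2^2$. This proves (E.1).

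The density of $|U|$ is comparable to $a^{\alpha-1}$ on its bounded support. Hence $\psi(r)\asymp r^\alpha$ for $r\le1$. The range and moment conditions of Assumption E follow from this density bound and (E.1).

To check (3.1), let $N_r(e)\le1$, that is, $\mathbb Ew^2(X^\top e)^2\le r^2\psi(r)$. By (E.1), first $\|e_Z\|_2\le Cr$, and then $\mathbb Ew^2(e_0+e_T^\top T)^2\le Cr^2\psi(r)$. The event $|U|\le r$ has probability of order $\psi(r)$, and $w\ge c$ on it. Given this event, $U/r$ has the law of $U$ in Model I, and a density bounded below on $[-1,1]$ in Model II. Therefore
$$e_0^2+r^2\|e_T\|_2^2\le C\,\mathbb E\{(e_0+e_T^\top T)^2\mid|U|\le r\}\le Cr^2.$$
Define $u$ by $X^\top u=e_T^\top T$. It has bounded entries and is supported on the support of $\gamma$, whose nonzero entries are bounded away from zero. Also $|X^\top u|\le C\sigma$ and $\|e-u\|_2\le Cr$. This is (3.1). The case $r=1$ gives $\|e\|_2\le CN_1(e)$, which implies the eigenvalue bound.

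Finally, apply the Paley–Zygmund inequality to the difference of two conditionally independent copies of $e_Z^\top\bar Z$. It yields $\mathbb P(|X^\top e|\ge c\|e_Z\|_2\mid U)\ge c$, and so
$$\mathbb E\phi^2(X^\top e,2\sigma)\ge c\,\mathbb P(|U|\le\|e_Z\|_2)\ge c\min(1,\|e_Z\|_2)^\alpha.$$
Taking $e=\beta_{j+1}-\beta_j$ gives $H_j\ge c\kappa_j^\alpha$, so Theorem 3.3 applies. Taking $e=\widehat\beta_j-\beta_j$ and using Result (3) gives the coefficient rate. ∎

**Proof of Theorem 4.2.** Let $W=X^\top(\beta_2-\beta_1)$ and $v^2=\eta(1-\eta)\mathbb EW^2\asymp\kappa^2$. On each side of $t_1$, the oracle criterion minus its value at $t_1$ is a random walk. Its increments are $\xi=\rho_\eta(\epsilon\mp W)-\rho_\eta(\epsilon)$, and $|\xi|\le|W|$.

The increment differs from $\pm W\{1(\epsilon\le0)-\eta\}$ by at most $|W|1(|\epsilon|\le|W|)$. By (E.1) and Cauchy–Schwarz, this remainder has second moment $o(\kappa^2)$. Thus $\operatorname{Var}\xi=v^2(1+o(1))$. Assumption B and (E.1) also give
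$$0\le\mathbb E\xi\le L\,\mathbb E|W\phi(W,\sigma)|\le C\kappa\mu(\kappa).$$

Let $N=\lfloor c\mu(\kappa)^{-2}\rfloor$, with $c<1/2$ so small that $N\mathbb E\xi\le v\sqrt N$. By Lyapunov's central limit theorem, the right-hand walk is at most $-v\sqrt N$ at step $N$ with probability at least $\mathbb P\{N(0,1)\le-2\}-o(1)$, which eventually exceeds $0.022$.

Both walks have nonnegative drift. By Kolmogorov's inequality, the probability that either reaches $-v\sqrt N$ within $N/200$ steps is at most $0.01+o(1)$. So with probability at least $0.012-o(1)$, every minimizer is more than $N/200$ observations from $t_1$. ∎

**Proof of Theorem 4.3.** Subtract the known quantity $U_i\mathbb E\varepsilon$ from $Y_i$, and let only $Z$ have nonzero coefficients. Form $s$ disjoint groups of $N=\lfloor(p-2)/s\rfloor$ coordinates. Draw $v$ by placing $\kappa/\sqrt s$ at one uniformly chosen coordinate in each group.

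Under the null, use $v$ throughout. Under the alternative, use $v$ on the first half and $-v'$ on the second, where $v'$ is an independent copy. The jump then has norm between $\sqrt2\kappa$ and $2\kappa$.

Let $\Xi=\sum_{i\le n}\log(1+\kappa^2/U_i^2)$. Since $\int_0^\infty a^{\alpha-1}\log(1+a^{-2})\,da<\infty$, we have $\mathbb E\Xi\le Cn\kappa^\alpha$. Hence $\Xi\le s\log(p)/6$ except with probability $Cn\kappa^\alpha/(s\log p)$. Condition on values of the $U_i$ for which this bound holds.

Let $Q$ be the law under which the $Y_i$ are independent $N(0,U_i^2+\kappa^2)$ variables, independent of the $Z_i$. We use the second moment calculation of Reeves et al. (2019). Let $\ell_v$ be the likelihood ratio of observation $i$ with respect to $Q$, and put $\varrho=v^\top v'/(U_i^2+\kappa^2)$. Integrating first over $Z_i$ and then over the standardized response gives
$$\mathbb E_Q\ell_v\ell_{v'}=\frac1{\sqrt{2\pi(1-\varrho^2)}}\int\exp\Big(-\frac{y^2}{1+\varrho}+\frac{y^2}2\Big)dy=\frac1{1-\varrho}.$$

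Here $v^\top v'=\kappa^2M/s$ with $M\sim\mathrm{Bin}(s,1/N)$. Convexity of $-\log(1-a)$ gives $(1-\varrho)^{-1}\le(1+\kappa^2/U_i^2)^{M/s}$. For any set of observations sharing the coefficient $v$, or sharing $-v$, the mixture therefore satisfies
$$1+\chi^2(\text{mixture},Q)\le\mathbb E\exp(\Xi M/s)\le\exp(sp^{1/6}/N)=1+o(1).$$

Apply this to the whole sample under the null, and to each of the two independent halves under the alternative. Both mixtures are within $o(1)$ of $Q$ in total variation. Averaging over the $U_i$ bounds their distance by $Cn\kappa^\alpha/(s\log p)+o(1)$, which proves the theorem. ∎
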